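# The Price of Nonrandomized Control of a Perturbed Finite Markov Chain with an Average Reward Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feinberg proved that a homogeneous controlled Markov chain with finitely many states has nonrandomized Markov ε-optimal policies for the average reward. We determine how much inhomogeneity in time this theorem tolerates. Let the rewards lie in $[0,1]$, and let the transition probabilities at all large times $t$ be within $\delta_t\downarrow0$ of homogeneous ones. Call one minus the lower average reward the cost. With $s$ states, the worst ratio of the best nonrandomized cost to the optimal cost is $1$ if $\sum\delta_t<\infty$. It is exactly $s-1$ if $\sum\delta_t=\infty$ and $\sum\delta_t/t<\infty$ ($s\ge2$), and infinite if $\sum\delta_t/t=\infty$ ($s\ge4$). For nonrandomized Markov policies it is infinite as soon as $\sum\delta_t=\infty$ ($s\ge3$). We also show that, for rewards unbounded below, arbitrarily small observation noise can separate the lower and upper values.

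**1.** We study a controlled Markov process with finitely many states whose transition probabilities depend on time and converge. Policies are compared by the lower limit of the expected average reward (Criterion 1) or by its upper limit (Criterion 2).

For a homogeneous process with Borel control sets, E. A. Feinberg [1] proved that one nonrandomized Markov policy is ε-optimal for both criteria. The theorem was extended to pathwise criteria in [2], [3]. Uniform versions for bounded rewards, which also cover partial observation, are in [4]–[6]. For countably many states the theorem fails ([7], Chapter 7, Example 3; [1], §5).

The proof in [1] replaces an unattainable stationary control by a sequence of controls with summable errors. This suggests asking how large the errors may be when they are imposed on the controller. The table gives the answer. Its entries are the largest factors by which the average cost can grow if randomization is forbidden, when there are $s$ states and the error at large times $t$ is at most $\delta_t\downarrow0$.

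**TABLE.** *The price of nonrandomized control (Criterion 1, rewards in $[0,1]$)*

| Size of the errors | Typical $\delta_t$ | Nonrandomized Markov or semi-Markov policies | All nonrandomized policies |
|---|---|---|---|
| I. $\sum\delta_t<\infty$ | $t^{-2}$ | $1$ | $1$ |
| II. $\sum\delta_t=\infty$, $\sum\delta_t/t<\infty$ | $t^{-1}$, $(\log t)^{-2}$ | $\infty$ ($s\ge3$) | $s-1$ ($s\ge2$) |
| III. $\sum\delta_t/t=\infty$ | $(\log t)^{-1}$ | $\infty$ ($s\ge3$) | $\infty$ ($s\ge4$) |

Row I follows quickly from [1]. Rows II and III are the main result (§§3–5). In the examples behind the infinite entries, randomization earns 1 and every policy of the restricted class earns 0.

In §6 we show that summability is necessary for the full conclusion of Feinberg's theorem at every limiting process whose value is not constant. In §7 we perturb the observations instead. The theorem of [1] allows rewards unbounded below, and that of [5] allows partial observation. We show that the two cannot be allowed together.

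Converging parameters were studied in connection with value iteration in [8]. Average optimal policies for inhomogeneous processes were obtained in [9] under a reachability condition. The closest negative results known to us are the examples in [7] and [1], from which we borrow the use of long alternating periods. Those examples do not address the size of the inhomogeneity. For Criterion 2 and bounded rewards, randomization gives no advantage [10].

**2.** A controlled Markov process (CMP) $Z$ consists of states $X=\{1,\dots,s\}$, control sets $A_x$ that are Borel subsets of a Polish space, rewards $q_x(a)$, and transition probabilities $p^t_x(z|a)$, $t=1,2,\dots$. These functions are Borel in $a$. Except in §7, $0\le q_x(a)\le1$. At step $t$ a control $a_t\in A_{x_{t-1}}$ is chosen, and $x_t$ is drawn from $p^t_{x_{t-1}}(\cdot|a_t)$. The CMP is *homogeneous* if $p^t=p$ for all $t$.

A policy may use the whole history and may randomize. It is *Markov* if it uses only $t$ and $x_{t-1}$, and *semi-Markov* if it also uses $x_0$. For a fixed initial state these two classes coincide, and every policy can be replaced by a Markov one with the same laws of the pairs $(x_{t-1},a_t)$ [11]. Put

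$$r_t=1-q_{x_{t-1}}(a_t),\qquad R_N=N^{-1}\sum_{t\le N}r_t,\qquad c_x(\pi)=\limsup_{N\to\infty}E^\pi_xR_N .$$

We call $r_t$ the *loss* and $c_x(\pi)$ the *cost*. Criteria 1 and 2 are

$$w_x(\pi)=1-c_x(\pi),\qquad W_x(\pi)=1-\liminf_{N\to\infty}E_x^\pi R_N .$$

Their suprema over all policies are $v_x(Z)$ and $V_x(Z)$. A relation written without the index $x$ holds for every $x$. For a Markov policy $\sigma$, we denote by $c^T_y(\sigma)$ the cost of the process started in $y$ at time $T$.

Throughout, $1\ge\delta_1\ge\delta_2\ge\cdots$ and $\delta_t\to0$. We call $Z$ a *δ-perturbation* of a homogeneous CMP $Z^0$ if they have the same states, controls and rewards and, for all sufficiently large $t$,

$$\tfrac12\sum_z|p_x^t(z|a)-p_x(z|a)|\le\delta_t,\qquad x\in X,\ a\in A_x. \tag{1}$$

By coupling, the laws in $Z$ and $Z^0$ of the $n$ steps following a large time $t$, from the same state and under the same policy, differ in total variation by at most $\delta_{t+1}+\dots+\delta_{t+n}$.

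Let $\rho(s,\delta)$ be the least constant such that

$$\inf\{c_x(\varphi):\varphi\text{ nonrandomized}\}\le\rho(s,\delta)\,\inf_\pi c_x(\pi)$$

for all δ-perturbations with $s$ states and all $x$. If no finite constant has this property, we put $\rho=\infty$. The constant $\rho_M(s,\delta)$ is defined in the same way with nonrandomized Markov $\varphi$. Both are nondecreasing in $s$, since isolated states can be added.

We write $g_x=V_x(Z^0)$, $g_-=\min g_x$, $g_+=\max g_x$. Two published facts about $Z^0$ are used.

**(A)** ([1], Theorem 1 and inequality (9).) For each $\varepsilon>0$ there is a nonrandomized Markov policy $\pi$ with $w(\pi)=W(\pi)\ge g-\varepsilon$. It can be chosen so that its shifts $\pi^k$, defined by $\pi^k_t=\pi_{t+k}$, satisfy $W(\pi^k)-w(\pi^k)\to0$.

**(B)** ([5], existence of the uniform value.) The optimal expected $n$-step reward from $x$, divided by $n$, tends to $g_x$.

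Conditioning on the first step, and using (A) for one inequality and Fatou's lemma for the other, we obtain

$$g_x=\sup_{a\in A_x}\sum_zp_x(z|a)g_z. \tag{2}$$

In particular, no control in $Z^0$ leads out of the set $X_-=\{x:g_x=g_-\}$.

**3. Theorem 1.**

(i) *If $\sum\delta_t<\infty$, then for every δ-perturbation $Z$ and every $\varepsilon>0$ there is a nonrandomized Markov policy $\pi$ with*

$$w(\pi)=W(\pi)\ge V(Z)-\varepsilon. \tag{3}$$

(ii) *If $\sum\delta_t=\infty$, there is a δ-perturbation with three states and finite control sets in which some policy has $w=1$, while every nonrandomized semi-Markov policy has $w=0$.*

(iii) *If $\sum\delta_t=\infty$ and $\sum\delta_t/t<\infty$, then $\rho(s,\delta)=s-1$ for all $s\ge2$.*

(iv) *If $\sum\delta_t/t=\infty$, there are a δ-perturbation with four states and finite control sets, and a state $x$, such that some policy has $w_x=1$, while every nonrandomized policy has $w_x=0$.*

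**Corollary 1.** *Nonrandomized policies approach the value in every δ-perturbation, at every state with $v_x=1$, if and only if $\sum\delta_t/t<\infty$. Nonrandomized Markov policies do so if and only if $\sum\delta_t<\infty$.*

The upper bound in (iii) rests on the following theorem. For a δ-perturbation, an initial state $x$ and a Markov policy $\sigma$, put

$$u_T(y)=\min\{1-g_-,\ c_y^T(\sigma)\},\qquad U_T=E_x^\sigma u_T(x_T).$$

**Theorem 2.** *If $\sum\delta_t/t<\infty$, then*

$$\inf\{c_x(\varphi):\varphi\text{ nonrandomized}\}\le\liminf_{T\to\infty}U_T .$$

REMARK 1. Theorem 2 says that, below the second threshold, randomization helps only by spreading the process over states whose bad periods do not coincide. Above that threshold it also helps by spreading over time the moment at which a bad period is entered.

REMARK 2. In (ii) and (iv) the values for the two criteria are equal. Thus the failure of nonrandomized policies is not caused by a gap between the criteria.

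We first prove the positive assertions of Theorem 1, taking Theorem 2 for granted.

**Lemma 1.** *Let $Z$ be a δ-perturbation.*

(a) *There is a nonrandomized Markov policy $\psi$ with $c_y^T(\psi)\le1-g_-$ for all $T$ and $y$.*

(b) *Fix a policy, an initial state, a number $b$ and an event $I$. If almost surely on $I$ we have $g_{x_t}\le b$ for all large $t$, then $\liminf_N E[1_IR_N]\ge(1-b)P(I)$.*

*In particular, $g_-\le v(Z)\le V(Z)\le g_+$.*

PROOF. (a) By (A), for each $i$ there is a block of $n_i$ nonrandomized Markov decision rules that earns at least $n_i(g_--1/i)$ in $Z^0$ from every state. Repeat block $i$ until (1) is in force, $t\ge in_{i+1}$ and $n_{i+1}\delta_t\le1/i$. Then pass to block $i+1$. Each use of block $i+1$ earns at least $n_{i+1}(g_--2/i)$ in $Z$, and the block unfinished at time $N$ has length $o(N)$.

(b) Let $h_t$ be the history up to time $t$, and put $I_t=\{P(I|h_t)>1/2,\ g_{x_t}\le b\}$. By Lévy's theorem $P(I\triangle I_t)\to0$. Given $\varepsilon>0$, choose $n$ by (B) so that the optimal $n$-step reward in $Z^0$ from each $y$ is at most $n(g_y+\varepsilon)$. For large $t$, on $I_t$, the conditional expected loss over the next $n$ steps is at least $n(1-b-\varepsilon)-n^2\delta_t$. Hence

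$$E[1_I(r_{t+1}+\dots+r_{t+n})]\ge n(1-b-\varepsilon)P(I)-o(1).$$

Sum over consecutive blocks and let $\varepsilon\to0$. ∎

**Lemma 2.** *If $s\ge2$, then $\limsup_TU_T\le(s-1)c_x(\sigma)$.*

PROOF. Let $\mathcal T$ be the tail σ-algebra of the Markov chain $(x_t)$. We recall its classical description [12], [13]. For $I\in\mathcal T$, let $S_t(I)$ be the set of states $y$ of positive probability at time $t$ with $P(I|x_t=y)>1/2$. By the Markov property and Lévy's theorem,

$$1\{x_t\in S_t(I)\}\to1_I\quad\text{a.s.} \tag{4}$$

Disjoint events give disjoint sets. Therefore $\mathcal T$ is generated, up to null sets, by $k\le s$ atoms $I_1,\dots,I_k$.

For an event $B$ write $c(B)=\limsup_NE[1_BR_N]$. Then $c(\{x_T=y\})=P(x_T=y)c_y^T(\sigma)$ and $|c(B)-c(B')|\le P(B\triangle B')$.

Suppose that $k\le s-1$, and let $B=\{x_T=y\}$. By the reverse martingale theorem, $P(B|x_{t-1},x_t,\dots)$ converges in $L^1$ to $P(B|\mathcal T)$, which is at most $\sum_iP(B|I_i)$. Hence, for $t>T$,

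$$E[1_Br_t]=E\big[P(B|x_{t-1},x_t,\dots)\,E(r_t|x_{t-1})\big]\le\sum_iP(B|I_i)\,Er_t+o(1).$$

So $c(B)\le c_x(\sigma)\sum_iP(B|I_i)$. Summing over $y$ gives $U_T\le kc_x(\sigma)$.

Suppose now that $k=s$. For large $t$ the sets $S_t(I_i)$ are single states $y_t^i$, and these exhaust $X$. By (4), the probability of the transition from $y^i_t$ to $y^i_{t+1}$ tends to 1. The probability of leaving $X_-$ in one step tends to 0, by (1) and (2). Hence for some atom, say $I_1$, we have $y^1_t\in X_-$ for all large $t$. Lemma 1(b) gives

$$(1-g_-)P(I_1)+c(I_i)\le c_x(\sigma),\qquad i=2,\dots,s. \tag{5}$$

On the other hand, (4) implies

$$\limsup_TU_T\le(1-g_-)P(I_1)+\sum_{i\ge2}c(I_i).$$

Adding the $s-1$ inequalities (5) completes the proof. ∎

PROOF OF THEOREM 1. Theorem 2 and Lemma 2, applied to all Markov $\sigma$, give $\rho\le s-1$ in (iii).

To prove (i), put $\Delta_T=\sum_{t>T}\delta_t$. Choose $T$ so that (1) holds after $T$ and $\Delta_T\le\varepsilon/4$. Every policy satisfies $W_x\le E_xg_{x_T}+\varepsilon/4$. By backward induction, choose nonrandomized Markov rules for the first $T$ steps that maximize $E_xg_{x_T}$ within $\varepsilon/4$ for all $x$. Continue with the policy from (A) for $\varepsilon/4$. The resulting policy has $w_x\ge E_xg_{x_T}-\varepsilon/2\ge V_x(Z)-\varepsilon$.

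Conditioning on $x_{T+k}$ shows that for this policy

$$W_x-w_x\le\max_z\,[W_z(\pi^k)-w_z(\pi^k)]+2\Delta_{T+k},$$

where the maximum is computed in $Z^0$. The right side tends to 0 as $k\to\infty$, which proves (3).

Assertions (ii), (iv) and the lower bound in (iii) are proved by the examples in §5. ∎

**4.** We now prove Theorem 2. The idea is that a trajectory either meets much randomness, which can replace the controller's own, or becomes almost deterministic. The first alternative is an approximate form of the purification familiar from atomless models (see [14]). Only the second uses the convergence of $\sum\delta_t/t$.

Let $G$ be the directed graph on $X$ with an arc $(y,z)$ whenever $\sup_ap_y(z|a)=1$. Along a trajectory put

$$e_t=1-p^t_{x_{t-1}}(x_t|a_t),\qquad L_T=\prod_{t\le T}(1-e_t).$$

Fix $0<\gamma<1/2$. Let $C_T$ be the event that $x_T,x_{T+1},\dots$ is a walk in $G$ inside one strongly connected component and $\sum_{t>T}e_t\le\gamma^2$. Call $y$ *calm at time $T$* if $C_T$ has probability at least $1-\gamma$ when $\sigma$ is started in $y$ at time $T$.

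**Lemma 3.** *Let $\sum\delta_t/t<\infty$. If $T$ is large enough and $y$ is calm at time $T$, then some nonrandomized policy started in $y$ at time $T$ has cost at most $c_y^T(\sigma)+6\gamma$.*

**Lemma 4.** *For any $T$, $y$ and $m$ there are nonrandomized Markov policies $\varphi^1,\dots,\varphi^m$, started in $y$ at time $T$, such that*

$$\limsup_N\frac1m\sum_jE^{\varphi^j}R_N\le c^T_y(\sigma)+s/m .$$

We deduce Theorem 2 from these lemmas before proving them. Take $m\ge s/\gamma$ and $\eta=\gamma/(sm)$.

The events $\{L_T>\eta\}\setminus C_T$ decrease in $T$, and their intersection is empty. Indeed, if $L_T>\eta$ for all $T$, then $\sum e_t<\infty$, so $p_{x_{t-1}}(x_t|a_t)\to1$ by (1). Every transition made infinitely often is then an arc of $G$. The walk eventually stays in one component, and $C_T$ occurs for some $T$.

Let $B_T$ be the event that $L_T>\eta$ and $x_T$ is not calm at time $T$. The Markov property gives

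$$\gamma P(B_T)\le P(\{L_T>\eta\}\setminus C_T)\to0.$$

Take any $T$ so large that $P(B_T)\le\gamma$ and Lemma 3 applies. The function $f=u_T(x_T)+1_{B_T}$ of the first $T$ steps satisfies $E^\sigma_xf\le U_T+\gamma$.

We remove the randomization from steps $1,\dots,T$ in turn. At each of the finitely many histories that can occur, fix a control for which the conditional expectation of $f$, with $\sigma$ used afterwards, does not exceed its average under $\sigma$. The inequality $Ef\le U_T+\gamma$ is preserved. Each history of length $T$ that can now occur has probability exactly $L_T$.

We continue the histories ending in $y$ by the first applicable rule below.

1. If $u_T(y)=1-g_-$, use the policy $\psi$ of Lemma 1.
2. If $y$ is calm, use the policy of Lemma 3.
3. Otherwise, let $\alpha$ be the total probability of those histories ending in $y$ that have $L_T\le\eta$. Divide them into $m$ groups, putting each in turn into the currently lightest group. Each group has probability at most $\alpha/m+\eta$. On group $j$ use the policy $\varphi^j$ of Lemma 4. These histories contribute at most $\alpha(u_T(y)+\gamma)+m\eta$ to the cost. The other histories ending in $y$ lie in $B_T$, and we continue them in any nonrandomized way.

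The resulting policy is nonrandomized. By subadditivity of the upper limit, its cost is at most

$$Ef+6\gamma+sm\eta\le U_T+8\gamma.$$

This holds for all large $T$, and $\gamma$ is arbitrary. Theorem 2 follows.

PROOF OF LEMMA 3. By the cyclic structure of strongly connected graphs, there is an integer $D$ with the following property. If two infinite walks inside one component of $G$ start from the same vertex at the same time, then the position of the first at any time $t$ can be joined to the position of the second at time $t+D$ by a walk of exactly $D$ arcs.

Put $t_0=T$, $t_{i+1}=\lceil(1+\gamma)t_i\rceil$ and $\ell_i=t_{i+1}-t_i$. Since $\delta_t$ is nonincreasing and $\ell_{i-1}/t_i\ge\gamma/2$,

$$\sum_{i\ge1}\delta_{t_i}\le\frac2\gamma\sum_{t>T}\frac{\delta_t}t .$$

We may therefore take $T$ so large that (1) holds after $T$, that $\gamma T\ge D$, and that

$$D\sum_{i\ge1}\delta_{t_i}+2^{-T}\le\gamma. \tag{6}$$

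Start $\sigma$ in $y$ at time $T$, and let $P'$ and $E'$ denote probability and expectation given $C_T$. Let $Q_i$ and $H_i$ be the sums of $r_t$ and of $e_t$ over the block $t_i<t\le t_{i+1}$. By Markov's inequality,

$$P'(Q_i>E'Q_i+\gamma\ell_i)\le\frac1{1+\gamma},\qquad P'(H_i>2E'H_i/\gamma)\le\frac\gamma2 .$$

These bounds add up to less than 1. Hence there is a trajectory $h^i\in C_T$, starting from $y$, on which

$$Q_i\le E'Q_i+\gamma\ell_i,\qquad H_i\le2E'H_i/\gamma. \tag{7}$$

We form one planned path of states and controls. In block 0 it follows $h^0$. In block $i\ge1$ it first makes $D$ steps in $G$, from the position of $h^{i-1}$ at time $t_i$ to that of $h^i$ at time $t_i+D$, and then follows $h^i$. For a connecting step at time $t$, choose a control under which the required transition has probability at least $1-2^{-t}$ in $Z^0$.

The policy uses the planned controls while the process is on the path, and fixed arbitrary controls once it has left. By (6) and (7), the probability of ever leaving the path is at most

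$$\frac2\gamma\sum_iE'H_i+\gamma\le3\gamma.$$

If $t_i\le N<t_{i+1}$, the total loss along the path up to time $N$ is at most

$$\sum_{j<i}(E'Q_j+\gamma\ell_j+D)+(N-t_i)\le E'\sum_{T<t\le N}r_t+2\gamma N+Di .$$

Here $i=O(\log N)$. Since $y$ is calm, removing the conditioning changes the expectation by at most $\gamma N$. The cost is thus at most $c_y^T(\sigma)+6\gamma$. ∎

PROOF OF LEMMA 4. This is the linear dependence method of Bárány and Grinberg [15], applied to policies, and we claim no novelty for it.

Shift time so that $T=0$. By Carathéodory's theorem, the mean of $(q_z(a),p_z^t(\cdot|a))$ under $\sigma_t(\cdot|z)$ is a finite convex combination of values of this vector. We may thus regard step $t$ of $\sigma$ as a finite lottery $\kappa_t$ over selectors, that is, maps $z\mapsto a\in A_z$. A word of $t$ selectors determines a law of $x_t$ and an expected $t$-step loss.

We construct finitely supported distributions $\lambda^1_t,\dots,\lambda^m_t$ on words of length $t$ with three properties:

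- their average gives the same law of $x_t$ as $\sigma$, and no greater expected $t$-step loss;
- all but at most $s$ of them are point masses;
- each word charged by $\lambda_t^j$ extends a word charged by $\lambda^j_{t-1}$.

Begin with the empty word. The products $\lambda_{t-1}^j\otimes\kappa_t$ have the first and third properties. Consider all $m$-tuples of distributions carried by the supports of these products and giving the same average law of $x_t$. They form a nonempty polytope defined by nonnegativity and $m+s$ equations. Choose a vertex minimizing the average loss. It has at most $m+s$ nonzero coordinates, so it has the second property too.

By König's lemma, for each $j$ there is an infinite word $\varphi^j$ whose prefix of length $N$ is charged by $\lambda_N^j$ for every $N$. Replacing the $\lambda^j_N$ by these prefixes changes at most $s$ of the $m$ expected losses, each by at most $N$. ∎

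**5.** We now give the three examples that complete the proof of Theorem 1.

In the first two, $\sum\delta_t=\infty$. The numbers $b_t=\min(\delta_t,1/t)$ have infinite sum by Cauchy's condensation test. Put $\theta_t=b_t/(2+b_1+\dots+b_t)$. Then

$$\theta_t\le\min(\delta_t,1/2),\qquad t\theta_t\to0,\qquad\sum\theta_t=\infty,$$

the last by the Abel–Dini theorem.

A *drain from $y$ to $z$ of accuracy $\eta$* is a time interval over which $\prod(1-\theta_t)\le\eta$ and during which the transition law at $y$ is $(1-\theta_t)p_y(\cdot|a)+\theta_t1_z$. Other states are unperturbed during this interval. Drains of any accuracies can be placed one after another.

Suppose that a state $y$ has reward 0 and that, at all large times $t$, it is left with probability at most $\theta_t$ under every control. Then every policy satisfies

$$c_x(\pi)\ge\limsup_\tau P_x^\pi(x_\tau=y). \tag{8}$$

Indeed, $\sum_{\tau<t\le K\tau}\theta_t\to0$ for each integer $K$, so $ER_{K\tau}\ge(1-1/K)P(x_\tau=y)-o(1)$.

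**Example 1** (assertion (ii)). States 1 and 3 have reward 1, and state 2 has reward 0. In $Z^0$, states 2 and 3 are absorbing. State 1 has two controls: *stay*, which keeps the process there, and *go*, which sends it to 2.

Time is divided into rounds $r=2,3,\dots$. Round $r$ consists of the following drains, each of accuracy $1/r$:

- (a) one drain from 3 to 1;
- (b) one drain from 2 to 1;
- (c) $r$ drains from 2 to 3;
- (d) one drain from 1 to 2.

Consider the policy that goes with probability $1/(r-i+1)$ at the first step of the $i$-th drain in (c), and stays at all other times. At the end of (b), state 2 has probability at most $1/r$. Each of the $r$ randomized steps sends mass at most $1/r$ to state 2, and at most $2/r$ remains there at the end of the corresponding drain. State 1 is empty after (c), so nothing more enters state 2 before part (c) of the next round. Hence $P(x_t=2)\to0$, and $w=1$.

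Now fix an initial state and a nonrandomized Markov policy. From the end of (a) to the end of (b), state 3 has probability at most $1/r$. If the policy prescribes *go* at a step $\tau$ in (b), then $P(x_\tau=2)\ge1-1/r-\theta_\tau$.

If it does not, state 1 has probability at least $1-2/r$ at the end of (b). The first *go* in (c) moves all this mass to state 2. If there is no *go* in (c), state 2 has probability at least $1-3/r$ at the end of (d).

Thus $\limsup P(x_\tau=2)=1$, and (8) gives $w=0$.

**Example 2** (the lower bound in (iii)). State $s$ has reward 0, and the other states have reward 1. All states are absorbing in $Z^0$. The initial state is $s$. It has controls $1,\dots,s-1$, which matter only at step 1 of $Z$, when control $i$ leads to state $i$. (Recall that (1) is required only for large $t$.)

Fix $0<\eta<1/2$. After step 1 come rounds $r=1,2,\dots$, with an index $i_r$ running cyclically through $1,\dots,s-1$. Round $r$ is a drain from $i_r$ to $s$ followed by a drain from $s$ to $i_r$, both of accuracy $\eta2^{-r}$.

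Realize the drains by independent coins with success probabilities $\theta_t$. With probability at least $1-2\eta$, every drain contains a success. On this event a process sent to $i$ visits $s$ only in rounds with $i_r=i$, and it is in $s$ at the end of the first drain of each such round.

By (8), every nonrandomized policy has cost at least $1-2\eta$. A uniformly chosen first control has cost at most $1/(s-1)+2\eta$. Letting $\eta\to0$ gives $\rho\ge s-1$.

**Example 3** (assertion (iv)). States 1 and 3 have reward 1, and states 2 and 4 have reward 0. State 4 is absorbing. In $Z^0$, the control in states 1, 2, 3 selects the next state from $\{1,2,3\}$. In $Z$ some moves are *forbidden*. A forbidden move at step $t$ leads to state 4 with probability $\delta_t$, and otherwise succeeds.

A round of order $n\ge2$ beginning at time $t_0\ge2$ has the marks $t_i=n^it_0$, $0\le i\le n+1$, and ends at $t_{n+1}$. It has $n$ *regular paths*. For $1\le i\le n$, the $i$-th path is

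- in state 1 for $t_0\le t\le t_{i-1}$;
- in state 2 for $t_{i-1}<t<t_i$;
- in state 3 for $t_i\le t<t_{n+1}$;
- in state 1 at $t=t_{n+1}$.

A move is forbidden unless some regular path makes it at the same step. A path with no forbidden move in the round is regular. Indeed, it must start in 1, pass to 2 at one of the steps $t_{i-1}+1$, and then has no further choice.

The rounds follow one another from time 2, and no move is forbidden before that. Since $\delta_t$ is nonincreasing and $\sum\delta_t/t=\infty$, the sum of $\delta_t$ along any geometric progression diverges. We may therefore use rounds of order $n$ until the values of $\delta$ at their endpoints add up to at least 1, and then pass to order $n+1$. The orders tend to infinity, and the sum of $\delta$ over all endpoints is infinite.

Start from $x=1$. The policy that chooses a regular path uniformly in each round never reaches state 4. It has $P(x_t=2)\le1/n$ in rounds of order $n$. Hence $w_1=1$.

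A nonrandomized policy follows one fixed path until it is absorbed in state 4. If that path is regular in infinitely many rounds, then in each of them $R_{t_i}\ge1-1/n-1/t_i$ surely, for the corresponding $i$. Otherwise the path makes a forbidden move in all but finitely many rounds, and absorption occurs almost surely. In both cases $w_1=0$.

**6.** The examples above use special limiting processes. The first threshold, however, is present at every limiting process whose value is not constant.

**Theorem 3.** *Fix a homogeneous CMP $Z^0$ with rewards in $[0,1]$ and a sequence $\delta_t\downarrow0$. Nonrandomized Markov policies satisfying (3) exist for every δ-perturbation of $Z^0$ and every $\varepsilon>0$ if and only if $\sum\delta_t<\infty$ or $g_-=g_+$. If $\sum\delta_t=\infty$, some δ-perturbation has $v(Z)=g_-$ and $V(Z)=g_+$.*

PROOF. Sufficiency follows from Theorem 1(i) and Lemma 1. Necessity follows from the last assertion, which we now prove.

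Choose states $z_-$ and $z_+$ at which $g$ equals $g_-$ and $g_+$. Round $r=2,3,\dots$ consists of four intervals.

In the first, put $p^t=(1-\delta_t)p+\delta_t1_{z_-}$ at all states, until the product of the $1-\delta_t$ over the interval is at most $1/r$. By (2), each step multiplies $Eg_{x_t}-g_-$ by at most $1-\delta_t$, whatever the policy. The second interval is unperturbed. By (B), it can be made so long that at its end every policy has expected average reward at most $g_-+2/r$.

The third interval is like the first, with $z_+$ in place of $z_-$. Controls that come sufficiently close to the supremum in (2) give $Eg_{x_t}\ge g_+-2/r$ at its end. The fourth interval is unperturbed. It is so long that the policy from (A), with $\varepsilon=1/r$, raises the expected average reward to at least $g_+-4/r$.

Thus every policy has $w\le g_-$, and some policy has $W\ge g_+$. Lemma 1 gives the reverse bounds on the values. ∎

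**7.** Finally, let the process be homogeneous but observed with noise. Before choosing $a_t$, the controller sees only a signal from a finite set, drawn with probabilities $O(\cdot|x_{t-1})$. Policies depend on past signals and controls, and the values $v$ and $V$ refer to a given initial distribution.

For bounded rewards, $v=V$ whatever the control set [5]. For exact observation, $v=V$ even if the rewards are unbounded below [1].

**Theorem 4.** *There are a homogeneous three-state CMP and an initial distribution with the following properties. The control set is compact, the transition probabilities are continuous, and the rewards are upper semicontinuous with values in $[-\infty,1]$. Under exact observation $v=V=1$. Under every observation matrix $O$ with positive entries, $v=0$ and $V=1$.*

PROOF. Put $N_n=2^{2^n}$ and $\beta_0=1/2$. For $n\ge1$ define

$$\alpha_n=n/N_{n+1},\qquad K_n=nN_n/\beta_{n-1},\qquad\beta_n=1/(nK_n).$$

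Then $\alpha_n\downarrow0$, $\beta_n\downarrow0$ and $K_n\uparrow\infty$. The control set is $\{1,2,\dots,\infty\}$, with $\alpha_\infty=\beta_\infty=0$ and $K_\infty=\infty$.

State 3 is absorbing. From state 1 or 2, control $n$ leads to state 3 with probability $\alpha_n$. Otherwise it leads to 2 or 1, with conditional probabilities $\beta_n$ and $1-\beta_n$. The rewards are $q_1=1$, $q_2(n)=-K_n$, $q_3=0$. The initial distribution is uniform on $\{1,2\}$.

Under exact observation, use $\infty$ in state 1 and a large $n$ in state 2. This shows that $v=V=1$.

Now let all entries of $O$ be at least $\kappa>0$. Put $t_n=n^2N_n$. Use control $k$ up to step $t_k$, and control $n$ at the steps $t_{n-1}<t\le t_n$ for $n>k$. The probability of absorption is at most $\sum_{n\ge k}n^3/N_n$. For $n>k$, the expected penalty in state 2 is at most $\beta_{n-1}K_n=t_n/n$ at the first use of control $n$, and at most $1/n$ at each later use. The total expected penalty up to $t_n$ is therefore $o(t_n)$. Letting $k\to\infty$ gives $V=1$.

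For an arbitrary policy and $n\ge2$, let $\tau$ be the first step with $a_\tau\ge n$, and put $b=P(\tau\le N_n,\ x_{\tau-1}\ne3)$. Given a past in which all controls were less than $n$, and given that the current state is not 3, the state is 2 with probability at least $\beta_{n-1}$. After the current signal is seen, this probability is still at least $\kappa\beta_{n-1}$. The expected penalty up to step $N_n$ is thus at least $\kappa\beta_{n-1}K_nb=\kappa nN_nb$.

The expected positive reward before step $\tau$ is at most $1/\alpha_{n-1}$. From step $\tau$ to step $N_n$ it is at most $N_nb$. Hence the expected average reward over $N_n$ steps is at most

$$\frac1{n-1}+(1-\kappa n)b,$$

which does not exceed $1/(n-1)$ once $n\ge1/\kappa$. So $v\le0$. The constant control 1 has average reward 0, and therefore $v=0$. ∎
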